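\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Distributed Second Order Methods with Global Superlinear Rates\\ and a Speedup in the Number of Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

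\begin{document}
\maketitle

\begin{abstract}
The {\sf NEWTON-LEARN} method of Islamov, Qian and Richt\'arik trains a regularized linear model on $n$ workers, each sending $O(d)$ floats per round. Its superlinear rate requires the scaled initial distance $q$ to be below a constant, deteriorates with the size of the local data sets, and does not improve with $n$. Under the same assumptions on the losses and the same communication budget, we develop a method, {\sf LAYERED-NEWTON-LEARN}, that converges from every starting point. For $K\ge\widetilde\Omega(1+(q/n)^{1/3})$, it reduces the squared distance to the solution by the factor $(1+\widetilde\Omega(\sqrt{nK/q}))^{-K}$ in $3K$ rounds. Neither the dimension, nor the number of data points, nor the smoothness constant enters this bound, even logarithmically, and the data may be arbitrarily heterogeneous. Since only $q/n$ matters, the region of fast convergence is $n$ times larger than before. On that region we prove a lower bound for all protocols with finite word length. It matches our number of rounds up to a constant factor and an additive polylogarithmic term.
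\end{abstract}

\tableofcontents

\section{Introduction}

When a training set is spread over many machines, the time needed to fit a model is usually governed by the number and the size of the messages they exchange. Gradient methods send short messages, but need many of them on ill-conditioned problems. Newton's method needs few iterations, but each moves a matrix from every machine. Islamov, Qian and Richt\'arik \cite{IQR} showed that, for linear models, short messages are compatible with a Newton-like local rate. This paper strengthens their main theorem.

\subsection{The distributed problem}

Worker $i\in\{1,\dots,n\}$ owns vectors $a_{i1},\dots,a_{im}\in\R^d$ and losses $\varphi_{i1},\dots,\varphi_{im}:\R\to\R$. A server, which has no data, wishes to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\Big[P(x):=f(x)+\frac\lambda2\|x\|^2\Big],\qquad f(x):=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\varphi_{ij}(a_{ij}^\top x).
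\end{equation}
In one {\em round}, the server broadcasts $O(d)$ floats and each worker replies with $O(d)$ floats.

\begin{assumption}\label{as}
We have $\lambda>0$ and $\|a_{ij}\|\le R$. Each $\varphi_{ij}$ is convex and twice differentiable, and $\varphi_{ij}''$ is $\nu$-Lipschitz. Here $R,\nu>0$.
\end{assumption}

In \cite{IQR} it is also assumed that $\varphi_{ij}''\le\gamma$. We do not need this, but use the condition number $\kappa:=\gamma R^2/\lambda$ in comparisons. For an array $c=(c_{ij})$, let $\mH[c]:=\frac1{nm}\sum_{ij}c_{ij}a_{ij}a_{ij}^\top$. Then $\nabla^2f(x)=\mH[h(x)]$, where
\begin{equation}\label{eq:lip}
h_{ij}(x):=\varphi_{ij}''(a_{ij}^\top x)\ge0,\qquad |h_{ij}(x)-h_{ij}(y)|\le\nu R\|x-y\|.
\end{equation}
Operations and inequalities on arrays are entrywise. Let $x^*$ solve \eqref{eq:P}, let $P^*:=P(x^*)$, and let $D>0$ be a known bound on $\|x^0-x^*\|$; for instance, $\|\nabla P(x^0)\|/\lambda$ is such a bound. We write
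\[
M:=\nu R^3,\qquad q:=\frac{MD}{\lambda},\qquad Q:=\frac qn,\qquad \cB:=\{x:\|x-x^0\|\le D\}.
\]
A point $\hat x$ has {\em accuracy} $\epsilon$ if $\|\hat x-x^*\|\le\epsilon D$, and $L:=\log(1/\epsilon)$. As in \cite{IQR}, the server starts with one matrix $\mH^0=\mH[h^0]$, whose coefficients $h^0\ge0$ are computed at $x^0$. Corollary~\ref{co:ext} dispenses with it.

\subsection{The price of learning the Hessian}

The main result of \cite[Theorem 3.2]{IQR} concerns the method {\sf NL1}. Suppose that each worker updates one random coefficient per round, and that all iterates satisfy $M\|x^k-x^*\|/\lambda\le1/\sqrt{12}$. Then the expected ratio $\|x^{k+1}-x^*\|^2/\|x^k-x^*\|^2$ decays like $(1-\frac1{2m})^k$. This rate is free of $\kappa$. However, it is {\em local}, the ratio needs about {\em $m$ rounds} to halve, and {\em nothing is gained from $n$}.

\subsection{Can more workers help?}

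In $K$ rounds the server can collect $nK$ random data vectors, which give a good estimate of the Hessian at any fixed point. Two obstacles arise away from the solution. First, the Hessian changes along a path that depends on the vectors already collected, so old samples are no longer unbiased. Second, even the exact Hessian is guaranteed to describe $P$ only at distances of order $\lambda/M$, however large $n$ is. We overcome both.

\subsection{Summary of contributions}

Table~\ref{tab} compares our results with earlier ones.

\begin{itemize}
\item {\bf A global superlinear rate that improves with $n$.} Our method, {\sf LAYERED-NEWTON-LEARN (LNL)}, converges from any starting point (Theorem~\ref{th:main}). Up to logarithms of $n$, $q$ and $L$, it needs
\[
(q/n)^{1/3}L^{2/3}+\frac{L}{\log(2+nL/q)}
\]
rounds (Corollary~\ref{co:rounds}). The bound is {\em independent of $m$, $d$ and $\gamma$}. Having $n$ workers is as good as starting $n$ times closer to the solution.

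\item {\bf A new learning rule.} We split the coefficients $h_{ij}$ into nonnegative layers, which are resampled at different frequencies. The part of a loss that the layers miss is sent as a random piecewise linear function (Section~\ref{sec:steps}).

\item {\bf A lower bound for arbitrary protocols.} For $q\le n$, every protocol whose floats carry polynomially many bits needs $\Omega(L/\log(nL/q))$ rounds in the worst case over $m$ and $d$ (Theorem~\ref{th:lower}). This range contains the neighborhood considered in \cite{IQR}.
\end{itemize}

We do not prove that the term $(q/n)^{1/3}L^{2/3}$ is optimal. The constants are not optimized, and we report no experiments.

\begin{table}[t]
\centering\small
\caption{Rounds needed for accuracy $\epsilon=e^{-L}$ with $O(d)$ floats per worker and round.}\label{tab}
\begin{tabular}{lll}
\toprule
{\bf Method}&{\bf Starting point}&{\bf Rounds}\\
\midrule
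{\sf NL1} \cite{IQR}&$q\le1/\sqrt{12}$&$\sqrt{mL}$\\
FedNL \cite{FedNL}, local theory&$q=O(1)$&$\min\{L,\sqrt{dL}\}$\\
C2EDEN \cite{C2EDEN}, local theory&$q=O(1)$&$d\log L$\\
Accelerated gradient \cite{Nes}&any&$\sqrt{1+\kappa}\,L$\\
Sample reuse$^\dagger$ \cite{JKSW}&any&$(1+\kappa/n)^{1/3}\,\mathrm{poly}(L)$\\
\midrule
{\sf LNL}$^\ddagger$ ({\bf this work})&any&$(q/n)^{1/3}L^{2/3}+L/\log(2+nL/q)$\\
{\sf LNL} ({\bf this work})&$q\le n$&$L/\log(nL/q)+\log^4(nL)$\\
Lower bound ({\bf this work})&$q\le n$&$L/\log(nL/q)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^\dagger$Our translation of their bound, up to logarithms; each loss must fit in a message. $^\ddagger$Up to logarithms of $n,q,L$.}
\end{table}

\subsection{Related work}

FedNL \cite{FedNL} extends Hessian learning beyond linear models, and its superlinear rate depends on $d$ in place of $m$. C2EDEN \cite{C2EDEN} sends the Hessian one column at a time, and SHED \cite{SHED} sends its eigenvectors. Bergou et al.\ \cite{Bergou} recently obtained a global $O(k^{-2})$ rate with compressed Hessians; for Top-$d$ sparsification its constant grows like $d^3$. These methods cover more general functions than ours, but their guarantees do not improve with $n$. With full Hessians, the optimal number of iterations for general functions scales as $q^{2/7}$ \cite{ASS}. This exceeds $(q/n)^{1/3}$ once $n>q^{1/7}$, which is possible because we use the structure of \eqref{eq:P}.

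The closest earlier result is due to Jin, Karmarkar, Sidford and Wang \cite{JKSW}. For any $\mu\ge\lambda$, they minimize a finite sum using $\widetilde O(\sqrt{\mu/\lambda})$ full gradients and $\widetilde O(\gamma R^2/\mu)$ samples, where a sample reveals an entire component function. If each loss has a short description, this translates into $\widetilde O(1+(\kappa/n)^{1/3})$ rounds. For such losses, the cube root and the factor $n$ are therefore implicit in their work. Their bound is in terms of $\kappa$, hides powers of $L$, and is not superlinear. They reuse samples by adding noise to the iterates, whereas we refresh samples in layers and allow arbitrary losses. The exponent $1/3$ was known earlier for quadratics \cite{Liu}.

Local rates of the form $k^{-\Omega(k)}$ are known for quasi-Newton methods \cite{JM} and for Hessian averaging \cite{NDM}. Our superlinear factor has the same statistical origin as the latter. What we add is its early onset from any starting point, and the lower bound. Arjevani and Shamir \cite{AS} proved multi-round lower bounds under a structural restriction on the algorithm, and a one-round bound without it.

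\section{Three Steps Towards a Method that Benefits from Many Workers}\label{sec:steps}

We introduce the ingredients one at a time. The proofs are in Appendix~\ref{app:steps}.

\subsection{Sampling nonnegative coefficients}

Let $c\ge0$ be an array whose $i$th row is known to worker $i$. In the procedure $\mathrm{Sample}(c,s)$, each worker draws $s$ independent uniform indices $j$ and sends the vectors $v=\sqrt{c_{ij}}\,a_{ij}$, one per round. The server returns $\frac1{ns}\sum vv^\top$, whose mean is $\mH[c]$. As the summands are positive semidefinite, the error is partly relative. We use the following variant of the matrix Chernoff bound \cite{Tropp}, with the dimension removed as in \cite{HKZ}.

\begin{lemma}\label{lm:conc}
Let $\mX_1,\dots,\mX_N\succeq0$ be adapted to a filtration $(\mathcal F_l)$, with $\tr\mX_l\le w$. Let $\mX:=\sum_l\mX_l$ and $\bar\mX:=\sum_l\E[\mX_l\mid\mathcal F_{l-1}]$. For $\theta\in(0,1]$ and $\Lambda\ge2$, with probability at least $1-4Ne^{-\Lambda}$,
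\[
\pm(\mX-\bar\mX)\preceq\theta\bar\mX+\frac{\Lambda w}{\theta}\mI .
\]
\end{lemma}

\subsection{Following a moving Hessian with layers}\label{sec:layers}

Fix an integer $J\ge0$ and let $\alpha:=2^{-J}$. Our iterates will satisfy
\begin{equation}\label{eq:slow}
y^0\in\cB,\qquad y^{t+1}\in\cB_t:=(1-\alpha)y^t+\alpha\cB\subseteq\cB.
\end{equation}
Let $\rho_p:=2^{p+1}\alpha D$ and $t_p:=2^p\lfloor t/2^p\rfloor$. Define lower estimates of the coefficients by
\begin{equation}\label{eq:layers}
\boxed{\quad c^{t,p}:=\big[h(y^{t_p})-\nu R\rho_p\big]_+\ \ (0\le p<J),\qquad c^{t,J}:=h^0:=\big[h(x^0)-2\nu RD\big]_+ .\quad}
\end{equation}
We call $c^{t,p}-c^{t,p+1}$ the $p$th {\em layer}. It changes only when $2^p$ divides $t$.

\begin{lemma}\label{lm:layers}
Let Assumption~\ref{as} and \eqref{eq:slow} hold, and let $\beta:=4M\alpha D$. Then, for $0\le p<J$ and $x\in\cB_t$,
\[
0\le c^{t,p}-c^{t,p+1}\le2^p\beta/R^2,\qquad 0\le h(x)-c^{t,0}\le\beta/R^2 .
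\]
\end{lemma}

When $2^p$ divides $t$, we replace the stored estimate $\mathbf G_p$ of the $p$th layer by $\mathrm{Sample}(c^{t,p}-c^{t,p+1},2^p)$. Thick layers need many samples but last long, so each layer costs one round per iteration on average. The server uses
\begin{equation}\label{eq:Hhat}
\hat\mH^t:=\mH^0+\sum_{p=0}^{J-1}\mathbf G_p\approx\mH[c^{t,0}].
\end{equation}
Every summand has trace at most $\beta/n$. Moreover, a layer is fixed {\em before} its samples are drawn. Hence Lemma~\ref{lm:conc} applies even though the path depends on earlier samples. The telescoping sum resembles multilevel Monte Carlo \cite{Giles}, and dyadic resampling has been used against adaptive updates in dynamic graph algorithms \cite{Bern}.

\subsection{Compressing what the layers miss}\label{sec:inner}

Suppose that we wish to minimize over $\cB_t$ a function $F$ equal to $f$ plus a known quadratic with Hessian $\mu\mI$. Fix $x\in\cB_t$, let $U:=\cB_t-x$ and $\mA:=\mH[c^{t,0}]+\mu\mI$, and define
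\[
g_{ij}(\tau):=\varphi_{ij}(a_{ij}^\top x+\tau)-\varphi_{ij}(a_{ij}^\top x)-\varphi_{ij}'(a_{ij}^\top x)\tau-\tfrac12c^{t,0}_{ij}\tau^2
\]
on the interval $\{a_{ij}^\top u:u\in U\}$. Then $g_{ij}(0)=g_{ij}'(0)=0$, and $0\le g_{ij}''\le\beta/R^2$ by Lemma~\ref{lm:layers}. For $u\in U$,
\begin{equation}\label{eq:split}
F(x+u)=F(x)+\langle\nabla F(x),u\rangle+\tfrac12u^\top\mA u+\bar g(u),\qquad \bar g(u):=\frac1{nm}\sum_{ij}g_{ij}(a_{ij}^\top u).
\end{equation}

A function $g_{ij}$ need not have a finite description. We therefore apply natural compression \cite{Cnat} to all values of its derivative, using {\em one} random number for all of them. Fix $\eta>0$, and let $s_0:=0$ and $s_l:=2^{l-1}\eta/R$ for $l\ge1$. For $\xi$ uniform on $(0,1)$, put
\[
\cC_\xi(v):=\mathrm{sign}(v)\sum_{l\ge0}(s_{l+1}-s_l)\,\mathbf 1\big[|v|>s_l+\xi(s_{l+1}-s_l)\big].
\]
This map is nondecreasing, $\E\,\cC_\xi(v)=v$, and $|\cC_\xi(v)|\le2|v|+\eta/R$.

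Each worker $i$ independently draws $\xi_i$ and a uniform index $j_i$, and forms
$\hat g_i(\tau):=\int_0^\tau\cC_{\xi_i}(g_{ij_i}'(v))\,dv$.
This function is convex and piecewise linear. Since $|g_{ij}'|\le\beta\rho_0/R$, it is specified by $O(\log(2+\beta\rho_0/\eta))$ breakpoints. The worker sends them, together with $a_{ij_i}$ and its local gradient at $x$. Given a matrix $\hat\mA$, the server performs the {\em inner step}
\begin{equation}\label{eq:inner}
\boxed{\quad x^+=x+\argmin_{u\in U}\Big\{\langle\nabla F(x),u\rangle+\tfrac12u^\top\hat\mA u+\frac1n\sum_{i=1}^n\hat g_i(a_{ij_i}^\top u)\Big\}.\quad}
\end{equation}

\begin{lemma}\label{lm:inner}
In the setting above, let $F^*:=\min_{\cB_t}F$. If $\mA\preceq\hat\mA\preceq3\mA$ and $\mu n\ge576\beta$, then
\[
\E F(x^+)-F^*\le\frac56\big(F(x)-F^*\big)+\frac{18\eta^2}{\mu n}.
\]
\end{lemma}

A purely quadratic model would call for $\mu\gtrsim\beta$; here $\mu\gtrsim\beta/n$ suffices. Already for $J=0$, $F=P$ and $\hat\mA=\mH^0+\lambda\mI$, the lemma gives a linear rate, down to a level set by $\eta$, whenever $q\le n/2304$.

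\section{{\sf LAYERED-NEWTON-LEARN}: Global Convergence Theory}\label{sec:LNL}

\subsection{The main iteration}

The first phase follows the contracting proximal scheme of Doikov and Nesterov \cite{DN}. Given $y^t,z^t\in\cB$, let $z_t(x):=(x-(1-\alpha)y^t)/\alpha$ and
\begin{equation}\label{eq:Ft}
F_t(x):=f(x)+\frac{\alpha\lambda}2\|z_t(x)\|^2+\frac{(1-\alpha)\lambda}2\Big(\|z_t(x)-z^t\|^2+\|y^t\|^2\Big).
\end{equation}
This function has the form required in Section~\ref{sec:inner}, with $\mu:=\lambda/\alpha^2$. We obtain $y^{t+1}$ by minimizing it approximately over $\cB_t$, so \eqref{eq:slow} holds.

The first phase ends at a point $y^T$ that, with high probability, is within a small distance $r$ of $x^*$. Each worker then keeps $\varphi_{ij}$ on the interval $[a_{ij}^\top y^T-3Rr,\,a_{ij}^\top y^T+3Rr]$, and continues it outside by its second order Taylor polynomials at the endpoints. Let $\tilde f$ and $\tilde P$ denote the resulting versions of $f$ and $P$. The second phase minimizes $\tilde P$ by Nesterov's method with a sampled preconditioner, in the spirit of \cite{YLZ}.

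\subsection{{\sf LNL}: the algorithm}

Given an integer budget $K$ and a failure probability $\delta\in(0,1)$, Algorithm~\ref{alg} uses
\begin{gather*}
\Lambda:=\log\frac{16nK^2}\delta,\qquad J:=\min\{j\in\mathbb Z_{\ge0}:8^j\ge2304\,Q\Lambda\},\qquad \chi:=\frac\delta{(4nK)^2},\qquad\zeta:=\frac{\alpha\chi}{16},\\
\eta:=\frac{\zeta\lambda D}{11},\qquad S:=\Big\lceil12\log\frac1\zeta\Big\rceil,\qquad T:=\Big\lceil\frac2\alpha\log\frac{2q+2}\chi\Big\rceil,\\
r:=\frac D{nK},\qquad\omega:=\sqrt{Q\Lambda/K},\qquad\theta:=\min\{\omega,\tfrac12\},\qquad\sigma:=6\lambda\omega^2/\theta .
\end{gather*}

\begin{algorithm}[h]
\caption{{\sf LNL: LAYERED-NEWTON-LEARN}}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialization:} $x^0\in\R^d$; $\mH^0=\mH[h^0]$ with $h^0$ from \eqref{eq:layers}
\STATE $y^0=z^0=\argmin_{x\in\cB}\{\langle\nabla P(x^0),x-x^0\rangle+\frac12(x-x^0)^\top(\mH^0+\lambda\mI)(x-x^0)\}$
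\FOR{$t=0,\dots,T-1$}
\STATE Broadcast $y^t$
\STATE For $p=J-1,\dots,0$: if $2^p$ divides $t$, set $\mathbf G_p=\mathrm{Sample}(c^{t,p}-c^{t,p+1},2^p)$
\STATE $\hat\mA^t=2(\hat\mH^t+\mu\mI)$, with $\hat\mH^t$ from \eqref{eq:Hhat}
\STATE Starting at $y^t$, make $S$ inner steps \eqref{eq:inner} with $F_t$, $\hat\mA^t$ and fresh randomness; call the result $y^{t+1}$
\STATE $z^{t+1}=z_t(y^{t+1})$
\ENDFOR
\STATE $\mB=\mH^0+\mathrm{Sample}(h(y^T)-h^0,K)+(\lambda+\sigma)\mI$; \quad $u^0=v^0=y^T$
\FOR{$k=0,\dots,K-1$}
\STATE $u^{k+1}=v^k-(1-\theta)\mB^{-1}\nabla\tilde P(v^k)$; \quad $v^{k+1}=u^{k+1}+\frac{7\omega}{1+7\omega}(u^{k+1}-u^k)$
\ENDFOR
\STATE {\bf Output:} $\hat x=u^K$
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

The results below are proved in Appendix~\ref{app:LNL}.

\begin{theorem}[Global convergence of {\sf LNL}]\label{th:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{as} hold, let $\|x^0-x^*\|\le D$, and let $K\ge C\Lambda^3(1+Q\Lambda)^{1/3}$. Then Algorithm~\ref{alg} uses at most $3K$ rounds and, with probability at least $1-\delta$,
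\[
\|\hat x-x^*\|^2\le\frac2\lambda\big(P(\hat x)-P^*\big)\le\left(1+\frac1{14}\sqrt{\frac{nK}{q\Lambda}}\right)^{-K}D^2 .
\]
\end{theorem}

There is no restriction on $D$. Running the method with budgets $K,2K,4K,\dots$ and failure probabilities $\delta/2,\delta/4,\dots$ gives a single sequence whose error after $k$ rounds is $k^{-\Omega(k)}$. This is the sense in which our rate is superlinear: it bounds the error, rather than the ratio of consecutive errors.

\begin{corollary}[Number of rounds]\label{co:rounds}
Let Assumption~\ref{as} hold. Let $L\ge2$, $\Lambda_0:=\log(e(n+q+L)/\delta)$ and $\bar Q:=Q\Lambda_0$. With probability at least $1-\delta$, {\sf LNL} achieves $P(\hat x)-P^*\le\frac\lambda2\epsilon^2D^2$, and hence accuracy $\epsilon$, in
\[
O\left(\Lambda_0^3(1+\bar Q)^{1/3}+\frac{L}{\log\big(1+(L/\bar Q)^{1/3}\big)}\right)
\]
rounds. The last term is $O(\bar Q^{1/3}L^{2/3})$ if $L\le\bar Q$. If $q\le n$, the whole bound is $O(\Lambda_0^4+L/\log(nL/q))$.
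\end{corollary}

\begin{corollary}[No initial matrix; no regularizer]\label{co:ext}
\leavevmode
\begin{enumerate}
\item[(i)] If also $\varphi_{ij}''\le\gamma$, then Theorem~\ref{th:main} and Corollary~\ref{co:rounds} hold with $\mH^0=0$ and with $\max\{q,\kappa/2\}$ in place of $q$.
\item[(ii)] Let Assumption~\ref{as} hold except that $\lambda=0$, and let $f$ have a minimizer within distance $D$ of $x^0$. Then $\widetilde O(1+(MD^3/(n\Delta))^{1/3})$ rounds suffice for $f(\hat x)-\min f\le\Delta$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

{\bf Remark.} For fixed $m$ and extremely small $\epsilon$, the bound $\sqrt{mL}$ of {\sf NL1} falls below ours. In that range it is no better than plain Newton's method. Indeed, for $q\le1$, sending each exact local Hessian over $\min\{m,d\}$ rounds takes $O(\min\{m,d\}\log L)$ rounds in total. The smaller of $\min\{m,d\}\log L$ and $L/\log L$ is at most their geometric mean $\sqrt{\min\{m,d\}L}$.

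\section{Limits of Superlinear Convergence: A Lower Bound}\label{sec:lower}

The idealized method {\sf NEWTON-STAR} of \cite{IQR} converges quadratically with $O(d)$ communication, because it is given $\nabla^2f(x^*)$. We show that exact information at $x^0$ cannot replace this.

Our upper bounds, like those of \cite{IQR}, count floats in exact arithmetic. A lower bound must limit the information in a float, so here each worker sends $bd$ bits per round. The server's messages and all computations are unrestricted.

\begin{theorem}[Lower bound]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $K,b\ge1$ be integers, and let $\lambda,\nu,R,D>0$. There exist $d$, $m$ and a finite family of problems \eqref{eq:P} such that:
\begin{enumerate}
\item[(i)] Each problem satisfies Assumption~\ref{as} and $\|x^0-x^*\|\le D$, with $x^0=0$. The vectors $a_{ij}$ and the numbers $\varphi_{ij}(0),\varphi_{ij}'(0),\varphi_{ij}''(0)$ are the same throughout the family.
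\item[(ii)] For every randomized $K$-round protocol there is a problem in the family on which, with probability at least $2/3$, the server's output satisfies
\[
\|\hat x-x^*\|\ge\frac D{32}\left(\frac{c\min\{q/n,1\}}{K^{10}b^2}\right)^{K+1}.
\]
\end{enumerate}
\end{theorem}

By (i), the bound holds even if the server knows all data vectors and the initial Hessians. Let $q\le n$, $L\ge7$ and $b\le(nL/q)^{O(1)}$. If a protocol reaches accuracy $\epsilon$ with probability $1/2$ in $K\le L$ rounds, then $L\le\log32+(K+1)\,O(\log(nL/q))$. So in all cases $K+1=\Omega(L/\log(nL/q))$. This is the bound of Corollary~\ref{co:rounds} without the additive term $\Lambda_0^4$.

\appendix
\part*{Appendix}

\section{Proofs for the Three Steps (Section~\ref{sec:steps})}\label{app:steps}

\subsection{Proof of Lemma~\ref{lm:conc}}

We use a consequence of Lieb's theorem \cite[Corollary 3.3]{Tropp}: if $\mY$ is a fixed and $\mathbf Z$ a bounded random symmetric matrix, then $\E\tr\exp(\mY+\mathbf Z)\le\tr\exp(\mY+\log\E e^{\mathbf Z})$.

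By scaling, assume $w=1$. Let $s\in\{\theta,-\theta\}$. Since $0\preceq\mX_l\preceq\mI$, convexity gives $e^{s\mX_l}\preceq\mI+(e^s-1)\mX_l$. The logarithm is operator monotone, $\log(1+v)\le v$, and $e^s-1\le s+\theta^2$. Therefore
\[
\log\E[e^{s\mX_l}\mid\mathcal F_{l-1}]\preceq(s+\theta^2)\,\E[\mX_l\mid\mathcal F_{l-1}].
\]
Let $\mY:=s\mX-(s+\theta^2)\bar\mX$. Applying the cited inequality conditionally for $l=N,\dots,1$, and using the monotonicity of the trace exponential, we get $\E\tr e^{\mY}\le d$. Also, $-\E\tr\mY=\theta^2\E\tr\bar\mX\le N$. Hence
\[
\E\tr(e^{\mY}-\mI-\mY)\le N .
\]
The function $e^v-1-v$ is nonnegative, and is at least $e^\Lambda/2$ for $v\ge\Lambda\ge2$. By Markov's inequality, $\mY\preceq\Lambda\mI$ fails with probability at most $2Ne^{-\Lambda}$. Divide by $\theta$ and take a union bound over the two signs. \qed

\subsection{Proof of Lemma~\ref{lm:layers}}

Put $o_p:=y^{t_p}$ for $p<J$, and $o_J:=x^0$. Since $\rho_J=2D$, we have $c^{t,p}=[h(o_p)-\nu R\rho_p]_+$ for all $p\le J$.

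The set $\cB_t$ contains $y^t$ and has diameter $\rho_0$, so consecutive iterates are within $\rho_0$ of each other. As $t_p-t_{p+1}\in\{0,2^p\}$, we get $\|o_p-o_{p+1}\|\le\rho_p$ for $p<J-1$. This also holds for $p=J-1$, because $\rho_{J-1}=D$. By \eqref{eq:lip} and $\rho_{p+1}=2\rho_p$,
\[
0\le\big(h(o_p)-\nu R\rho_p\big)-\big(h(o_{p+1})-\nu R\rho_{p+1}\big)\le2\nu R\rho_p=2^p\beta/R^2.
\]
The map $[\cdot]_+$ is nondecreasing and $1$-Lipschitz, which gives the first claim. The second follows in the same way from $\|x-o_0\|\le\rho_0$ and $h(x)=[h(x)]_+$. \qed

\subsection{Proof of Lemma~\ref{lm:inner}}

The proof combines leave-one-out stability \cite{BE} with the variance bound used for SVRG \cite{XZ}. Let $\ell_i(u):=\hat g_i(a_{ij_i}^\top u)$. Its mean is $\bar g_i(u):=\frac1m\sum_jg_{ij}(a_{ij}^\top u)$. Let $\hat V$ be the objective in \eqref{eq:inner}, and let $\hat u$ be its minimizer. The mean of $\hat V$ is
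\[
V(u):=\langle\nabla F(x),u\rangle+\tfrac12u^\top\hat\mA u+\bar g(u).
\]
Let $u^*$ minimize $V$ over $U$, and let $V^*:=V(u^*)\le V(0)=0$.

{\bf Comparison with $F$.} Let $x+u_F$ minimize $F$ over $\cB_t$. By \eqref{eq:split}, $\mA\preceq\hat\mA\preceq3\mA$ and $\bar g(u_F/3)\le\bar g(u_F)/3$,
\begin{equation}\label{eq:cmp}
F(x+u)-F(x)\le V(u)\quad(u\in U),\qquad V^*\le V(u_F/3)\le\tfrac13\big(F^*-F(x)\big).
\end{equation}

{\bf Stability.} Let $G_i(u):=2R|g'_{ij_i}(a_{ij_i}^\top u)|+\eta$, and define the deterministic function $\Gamma_i(u):=(\E G_i(u)^2)^{1/2}$. Both are $2\beta$-Lipschitz on $U$. At $u$, the function $\ell_i$ has a subgradient of norm at most $G_i(u)$, and $\|\nabla\bar g_i(u)\|\le\Gamma_i(u)$.

Let $u_i$ minimize $\hat V-\ell_i/n$ over $U$. It is independent of $(j_i,\xi_i)$. Both $\hat V$ and $\hat V-\ell_i/n$ are $\mu$-strongly convex, so
\[
\mu\|\hat u-u_i\|^2\le\frac{\ell_i(u_i)-\ell_i(\hat u)}n\le\frac{G_i(u_i)}n\|\hat u-u_i\|,\qquad\text{whence}\qquad\|\hat u-u_i\|\le\frac{G_i(u_i)}{\mu n}.
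\]
Put $v_i:=(\E\Gamma_i(\hat u)^2)^{1/2}$ and $w_i:=(\E G_i(u_i)^2)^{1/2}=(\E\Gamma_i(u_i)^2)^{1/2}$. Minkowski's inequality gives $w_i\le v_i+2\beta w_i/(\mu n)$, so $w_i\le2v_i$. Using $\E\ell_i(u_i)=\E\bar g_i(u_i)$, convexity and the Cauchy--Schwarz inequality,
\[
\E[\bar g_i(\hat u)-\ell_i(\hat u)]=\E[\bar g_i(\hat u)-\bar g_i(u_i)]+\E[\ell_i(u_i)-\ell_i(\hat u)]\le\frac{v_iw_i+w_i^2}{\mu n}\le\frac{6v_i^2}{\mu n}.
\]
Since $\E\hat V(\hat u)\le\E\hat V(u^*)=V^*$, it follows that
\begin{equation}\label{eq:stab}
X:=\E V(\hat u)-V^*\le\frac6{\mu n}\cdot\frac1n\sum_{i=1}^nv_i^2 .
\end{equation}

{\bf Variance.} If $0\le g''\le\beta/R^2$ on an interval containing $\tau$ and $\tau^*$, then
\[
R^2\big(g'(\tau)-g'(\tau^*)\big)^2=2R^2\int_{\tau^*}^\tau\big(g'(v)-g'(\tau^*)\big)g''(v)\,dv\le2\beta\big(g(\tau)-g(\tau^*)-g'(\tau^*)(\tau-\tau^*)\big).
\]
Average this over $i,j$. Since $V-\bar g$ is convex and $\langle\nabla V(u^*),u-u^*\rangle\ge0$ on $U$, we obtain
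\[
\frac{R^2}{nm}\sum_{ij}\big(g_{ij}'(a_{ij}^\top u)-g_{ij}'(a_{ij}^\top u^*)\big)^2\le2\beta\big(V(u)-V^*\big).
\]
Applying this at $u$ and at $0$, and recalling that $g_{ij}'(0)=0$, gives
\[
\frac1n\sum_i\Gamma_i(u)^2\le\frac{8R^2}{nm}\sum_{ij}g_{ij}'(a_{ij}^\top u)^2+2\eta^2\le32\beta\big(V(u)-V^*+|V^*|\big)+2\eta^2 .
\]
Together with \eqref{eq:stab} and $\mu n\ge576\beta$, this yields $X\le\frac13(X+|V^*|)+12\eta^2/(\mu n)$. Hence $\E V(\hat u)\le\frac12V^*+18\eta^2/(\mu n)$, and the lemma follows from \eqref{eq:cmp}. \qed

\section{Proofs for {\sf LNL} (Section~\ref{sec:LNL})}\label{app:LNL}

\subsection{Proof of Theorem~\ref{th:main}}

{\bf Counting rounds.} By the choice of $J$, we have $2^J\le27(1+Q\Lambda)^{1/3}$. For $C\ge27$, the hypothesis gives $2^J\le K$ and $q\le nK^3$. Also, $\beta\rho_0/\eta\le88q/\zeta$. Hence $J$, $S$, $\alpha T$ and the number of breakpoints are all $O(\Lambda)$, with constants independent of $C$.

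Since $2^J\le T$, sampling layer $p$ takes $2^p\lceil T/2^p\rceil\le2T$ rounds in total. An inner step takes $O(1+\Lambda/d)=O(\Lambda)$ rounds. So the first phase takes $O(JT+TS\Lambda)=O(\Lambda^32^J)$ rounds. We fix $C$ so large that this is at most $K$; in particular, $T\le K$. The second phase takes $2K$ rounds.

{\bf The Hessian estimates.} Fix $t<T$. List the at most $n2^J$ samples that make up $\hat\mH^t-\mH^0$ in the order in which they were drawn, and let $\mathcal F_{l-1}$ contain all randomness preceding the $l$th draw. Layer $p$ is determined before it is sampled at time $t_p$, and has not changed since. Thus the conditional means add up to
\[
\sum_{p<J}\mH[c^{t,p}-c^{t,p+1}]=\mH[c^{t,0}]-\mH^0\preceq\mH[c^{t,0}].
\]
By Lemma~\ref{lm:layers}, the summands are positive semidefinite with trace at most $\beta/n$. Moreover,
\begin{equation}\label{eq:mun}
\mu n/\beta=8^J/(4Q)\ge576\Lambda .
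\end{equation}
Let $\mA^t:=\mH[c^{t,0}]+\mu\mI$. Lemma~\ref{lm:conc}, with $\frac12$ in place of $\theta$, shows that $\pm(\hat\mH^t-\mH[c^{t,0}])\preceq\frac12\mA^t$ except with probability $4nKe^{-\Lambda}=\delta/(4K)$. So the events
\[
\mathcal E_t:=\{\mA^t\preceq\hat\mA^t\preceq3\mA^t\},\qquad t<T,
\]
all hold with probability at least $1-\delta/4$.

{\bf One outer iteration.} We use the Lyapunov function
\[
\Psi^t:=P(y^t)-P^*+\frac\lambda2\|z^t-x^*\|^2 .
\]
By convexity of $\|\cdot\|^2$, we have $F_t\ge P$. The point $\tilde x:=(1-\alpha)y^t+\alpha x^*$ lies in $\cB_t$ and has $z_t(\tilde x)=x^*$. Convexity of $f$ gives $F_t(\tilde x)\le P^*+(1-\alpha)\Psi^t$.

Let $\bar x$ minimize $F_t$ over $\cB_t$, and put $\bar z:=z_t(\bar x)\in\cB$ and $e_t:=F_t(y^{t+1})-F_t(\bar x)$. As $F_t$ is $\lambda/\alpha^2$-strongly convex,
\[
F_t(\bar x)+\frac\lambda2\|\bar z-x^*\|^2\le P^*+(1-\alpha)\Psi^t,\qquad\frac\lambda2\|z^{t+1}-\bar z\|^2\le e_t .
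\]
Since $z^{t+1},\bar z,x^*\in\cB$,
\[
\frac\lambda2\big(\|z^{t+1}-x^*\|^2-\|\bar z-x^*\|^2\big)\le2\lambda D\|z^{t+1}-\bar z\|\le2D\sqrt{2\lambda e_t}\le2\zeta\lambda D^2+\frac{e_t}\zeta .
\]
Combining these bounds with $P(y^{t+1})\le F_t(\bar x)+e_t$ and $\zeta\le1$, we get
\begin{equation}\label{eq:outer}
\Psi^{t+1}\le(1-\alpha)\Psi^t+2e_t/\zeta+2\zeta\lambda D^2 .
\end{equation}

The inner steps start with the gap
\[
F_t(y^t)-F_t(\bar x)\le P(y^t)-P^*+\frac\lambda2\|y^t-z^t\|^2\le\Psi^t+2\lambda D^2 .
\]
Condition on the history before these steps, which determines $\mathcal E_t$, and write $\E_t$ for the conditional expectation. On $\mathcal E_t$, Lemma~\ref{lm:inner} applies by \eqref{eq:mun}, and gives
\[
\E_t\,e_t\le(5/6)^S(\Psi^t+2\lambda D^2)+\frac{108\eta^2}{\mu n}\le\zeta^2(\Psi^t+3\lambda D^2).
\]
By \eqref{eq:outer} and $\zeta\le\alpha/4$, on $\mathcal E_t$ we have
\begin{equation}\label{eq:rec}
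\E_t\Psi^{t+1}\le(1-\alpha/2)\Psi^t+8\zeta\lambda D^2 .
\end{equation}

{\bf End of the first phase.} By \eqref{eq:lip} and \eqref{eq:layers},
\begin{equation}\label{eq:top}
0\le h(x)-h^0\le3\nu RD\qquad(x\in\cB).
\end{equation}
So on $\cB$, the function $P-P(x^0)$ exceeds the quadratic that defines $y^0$ by an amount in $[0,\frac32MD^3]$. Hence $P(y^0)-P^*\le\frac32MD^3$ and $\Psi^0\le(2q+2)\lambda D^2$.

Let $I_t$ be the indicator of $\mathcal E_0\cap\dots\cap\mathcal E_{t-1}$. Multiply \eqref{eq:rec} by $I_{t+1}\le I_t$, take expectations and unroll:
\[
\E[\Psi^TI_T]\le e^{-\alpha T/2}\Psi^0+\frac{16\zeta}\alpha\lambda D^2\le2\chi\lambda D^2=\frac\delta4\cdot\frac{\lambda r^2}2 .
\]
By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:warm}
P(y^T)-P^*\le\lambda r^2/2,\qquad\text{and hence}\qquad\|y^T-x^*\|\le r .
\end{equation}

{\bf The second phase.} Condition on a point $y^T$ satisfying \eqref{eq:warm}. The function $\tilde P$ is $\lambda$-strongly convex and equals $P$ within distance $3r$ of $y^T$. So it has the same minimizer and the same minimum. With $w:=3Mr$, we have $\|\nabla^2\tilde f(x)-\nabla^2f(y^T)\|\le w$ for all $x\in\R^d$.

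Let $\hat\mH:=\mB-(\lambda+\sigma)\mI$. By \eqref{eq:top}, its $nK$ sampled summands are positive semidefinite with trace at most $w$. By Lemma~\ref{lm:conc}, with probability at least $1-\delta/4$,
\[
\pm\big(\hat\mH-\nabla^2f(y^T)\big)\preceq\theta\nabla^2f(y^T)+(\Lambda w/\theta)\mI .
\]
Since $\Lambda w/\theta+2w\le2\Lambda w/\theta=\sigma$, this implies $\pm(\hat\mH-\nabla^2\tilde f(x))\preceq\theta\nabla^2\tilde f(x)+\sigma\mI$. Therefore, for all $x$,
\[
(1-\theta)\nabla^2\tilde P(x)\preceq\mB\preceq(1+\theta+2\sigma/\lambda)\nabla^2\tilde P(x).
\]
In the norm defined by $\mB$, the function $\tilde P$ is thus $(1-\theta)^{-1}$-smooth. As $\sigma/\lambda\le6\omega+12\omega^2$, its condition number is at most
\[
\frac{1+\theta+2\sigma/\lambda}{1-\theta}\le1+4\theta+\frac{4\sigma}\lambda\le1+28\omega+48\omega^2\le(1+14\omega)^2=:\varkappa .
\]
For an $\ell$-smooth and $\ell/\varkappa$-strongly convex function, $K$ steps of Nesterov's method with stepsize $1/\ell$ and momentum $\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}$ multiply the optimality gap by at most $2(1-\varkappa^{-1/2})^K$ \cite[Section 2.2]{Nes}. The last loop of Algorithm~\ref{alg} is this method in the norm defined by $\mB$. Hence
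\[
\tilde P(\hat x)-P^*\le\lambda r^2\Big(1+\frac1{14\omega}\Big)^{-K}.
\]
In particular, $\|\hat x-x^*\|\le\sqrt2\,r$. So $\|\hat x-y^T\|\le3r$ and $\tilde P(\hat x)=P(\hat x)$. Since $2r^2\le D^2$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{co:rounds}}

Let $\psi:=(L/\bar Q)^{1/3}$ and $K:=\lceil C'(\Lambda_0^3(1+\bar Q)^{1/3}+L/\log(1+\psi))\rceil$, where $C'$ is a large absolute constant. Since
\begin{equation}\label{eq:log}
1/\psi\le1/\log(1+\psi)\le1+1/\psi,
\end{equation}
we have $\Lambda=O(\Lambda_0\log C')$ and $K\ge C'L/\psi=C'\bar Q\psi^2$. For large $C'$, the hypothesis of Theorem~\ref{th:main} therefore holds, and $K/(Q\Lambda)\ge196\psi^2$. The factor in the theorem is then at most $(1+\psi)^{-K}\le\epsilon^2$.

The claim for $L\le\bar Q$ follows from \eqref{eq:log}. Now let $Q\le1$, so that the first term is $O(\Lambda_0^4)$. If $L\le\Lambda_0^2$, then so is the second, by \eqref{eq:log}. Otherwise, $\log(1+\psi)\ge\frac13\log(\sqrt L/Q)\ge\frac16\log(L/Q)$. \qed

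\subsection{Proof of Corollary~\ref{co:ext}}

(i) Assumption~\ref{as} remains true with $\max\{\nu,\gamma/(2RD)\}$ in place of $\nu$. Then \eqref{eq:layers} gives $h^0=0$.

(ii) Translate so that $x^0=0$, and add the regularizer with $\lambda=\Delta/D^2$. The regularized minimizer has norm at most $D$, and $P^*\le\min f+\Delta/2$. Apply Corollary~\ref{co:rounds} with $q=MD^3/\Delta$ and $L=2$. \qed

\section{Proof of the Lower Bound (Section~\ref{sec:lower})}

Let $k:=200K^3b$, $N:=(K+1)k$, $d':=(K+2)N$ and $d:=d'+1\le4KN$. Let $\mW_1,\dots,\mW_{K+1}$ be independent and uniform in $\{0,1\}^{N\times N}$. Worker 1 holds those with odd index, and worker 2 those with even index. The other workers have no private input. Over $\mathbb F_2$, let $v_0:=e_1$ and $v_t:=\mW_tv_{t-1}$.

\subsection{A communication lemma}

The following is a linear analogue of pointer chasing, and its proof follows the round-by-round pattern of \cite{NW}.

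\begin{lemma}\label{lm:chase}
After $K$ rounds, the server outputs $v_{K+1}$ with probability less than $1/3$.
\end{lemma}

\begin{proof}
By fixing the random bits, we may assume that the protocol is deterministic. Let $Z_t$ consist of $v_1,\dots,v_t$ and the messages of workers 1 and 2 in rounds $1,\dots,t$. Each value of $Z_t$ imposes separate conditions on the two inputs, so these inputs are independent given $Z_t$. Write $\Ent$ for entropy in bits, and let $\Delta_t:=N-\Ent(v_t\mid Z_{t-1})$. Then $\Delta_1=0$.

Fix $1\le t\le K$ and write $\mW:=\mW_{t+1}$. Let $Y$ consist of $Z_{t-1}$ and the message sent in round $t$ by the owner of $\mW$. Given $Z_{t-1}$, the vector $v_t$ and the other message of round $t$ depend only on the other worker's input. Hence they are jointly independent of $\mW$ given $Y$, and
\[
\Ent(v_t\mid Y)=N-\Delta_t,\qquad\Ent(\mW v_t\mid Y,v_t)=N-\Delta_{t+1}.
\]
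The variable $Y$ is described by at most $2Kbd+KN\le9K^2bN$ bits. So $\Ent(\mW\mid Y)\ge N^2-9K^2bN$.

Given $Y$, draw $u_1,\dots,u_k$ from the conditional law of $v_t$, independently of each other and of $\mW$. Let $\mU$ be the matrix with these columns. Let $\pi_l$ be the probability that $u_l$ lies in the span of the earlier columns. Then
\[
N-\Delta_t=\Ent(u_l\mid Y,u_1,\dots,u_{l-1})\le1+\pi_lk+(1-\pi_l)N .
\]
Thus $\pi_l\le\frac{\Delta_t+1}{N-k}$, and $\E\operatorname{rank}\mU\ge k\big(1-\frac{\Delta_t+1}{N-k}\big)$.

Given $\mU$ and $\mW\mU$, there are $2^{N(N-\operatorname{rank}\mU)}$ possibilities for $\mW$. By subadditivity and the chain rule,
\begin{align*}
k(N-\Delta_{t+1})\ge\Ent(\mW\mU\mid Y,\mU)&\ge\Ent(\mW\mid Y)-N(N-\E\operatorname{rank}\mU)\\
&\ge N\,\E\operatorname{rank}\mU-9K^2bN .
\end{align*}
Since $N/(N-k)=1+1/K$ and $N/k\le2K$, we obtain
\[
\Delta_{t+1}\le(1+1/K)(\Delta_t+1)+18K^3b\le(1+1/K)\Delta_t+20K^3b .
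\]
Hence $\Delta_{K+1}\le20(e-1)K^4b\le35K^4b$. The output is a function of $Z_K$. By Fano's inequality, it is correct with probability at most $(\Delta_{K+1}+1)/N\le36/200$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

{\bf A hidden linear system.} Let
\[
m:=4d'^2+2,\qquad\vartheta:=\frac{\min\{Q,1\}}{23m},\qquad\varrho:=1+4\vartheta d'\le2 .
\]
Note that $\vartheta N\le\frac12$. Split $\R^{d'}$ into blocks $0,\dots,K+1$ of size $N$. For $i=1,2$, let $\mathbf N_i$ be the real matrix whose $(t,t-1)$ block is $\mW_t$ if worker $i$ holds $\mW_t$, and whose other blocks vanish. Put
\[
\mathbf T:=\mI-\vartheta(\mathbf N_1+\mathbf N_2),\qquad\mathbf E_i:=\varrho\big(\vartheta^2\mathbf N_i^\top\mathbf N_i-\vartheta\mathbf N_i-\vartheta\mathbf N_i^\top\big).
\]
Since $\mathbf N_1^\top\mathbf N_2=0$, we have $\varrho\mathbf T^\top\mathbf T=\varrho\mI+\mathbf E_1+\mathbf E_2$. The entries of $\mathbf E_i$ are at most $2\vartheta$ in absolute value.

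Let $\mathcal L_i$ be the list of the $2d'^2$ pairs
\[
(w,v)=\Big(2\vartheta\pm(\mathbf E_i)_{pl},\ \frac{e_p\pm e_l}2\Big),\qquad1\le p,l\le d',
\]
with the same sign in both entries. Then $0\le w\le4\vartheta$, $\|v\|\le1$, and
\begin{equation}\label{eq:dec}
\sum_{\mathcal L_i}w\,vv^\top=2\vartheta d'\mI+\mathbf E_i,\qquad\sum_{\mathcal L_i}w=4\vartheta d'^2 .
\end{equation}

{\bf The objective.} Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(\tau)=\min\{1,4[\tau]_+/D\}$. For $x=(s,y)\in\R\times\R^{d'}$, let
\[
f(s,y):=-g_0s-\frac{\lambda\varrho D}{16}e_1^\top y+\frac\lambda2\sum_{i=1}^2\sum_{(w,v)\in\mathcal L_i}w\big[\phi(s+v^\top y)+\phi(s-v^\top y)\big],
\]
where the constant $g_0$ is chosen below.

This function has the form \eqref{eq:P}. For each pair in $\mathcal L_i$, worker $i$ holds the two vectors $\frac R{\sqrt2}(1,\pm v)$, with the convex loss $\tau\mapsto\frac12nm\lambda w\,\phi(\sqrt2\tau/R)$. The second derivative of this loss is Lipschitz with constant at most
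\[
\frac{16\sqrt2\,nm\lambda\vartheta}{R^3D}=\frac{16\sqrt2\,m\vartheta}{Q}\,\nu\le\nu .
\]
The two linear terms are linear losses of worker 1, and all remaining losses are zero. The private inputs enter only through the weights $w$, and $\phi,\phi',\phi''$ vanish at $0$.

{\bf The minimizer.} For $\tau\ge D/4$, we have $\phi(\tau)=\frac12(\tau-D/8)^2+\text{const}$. Also, $e_1^\top y=e_1^\top\mathbf Ty$. So by \eqref{eq:dec}, on the open set $\{s-\|y\|>D/4\}$,
\[
P(s,y)=\frac\lambda2s^2+4\lambda\vartheta d'^2\Big(s-\frac D8\Big)^2-g_0s+\frac{\lambda\varrho}2\Big\|\mathbf Ty-\frac D{16}e_1\Big\|^2+\text{const}.
\]
Choose $g_0$ so that the part depending on $s$ is minimized at $D/2$. This choice does not depend on the inputs. Let $y^*:=\frac D{16}\mathbf T^{-1}e_1$. Since $\|\mI-\mathbf T\|\le\vartheta N\le\frac12$, we have $\|y^*\|\le D/8$. Thus $(D/2,y^*)$ lies in the open set and is stationary. By convexity it equals $x^*$, and $\|x^*\|\le D$. This proves (i).

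The last block of $y^*$ is $\frac D{16}\vartheta^{K+1}\mW_{K+1}\cdots\mW_1e_1$, with the product taken over the integers. If $\|\hat x-x^*\|<\frac D{32}\vartheta^{K+1}$, the server can recover this integer vector by rounding, and then $v_{K+1}$ by reducing modulo 2. By Lemma~\ref{lm:chase}, this event has probability less than $1/3$ for random inputs, and hence for some fixed input. Finally, $d'\le1200K^5b$, so $\vartheta\ge c\min\{Q,1\}/(K^{10}b^2)$ for an absolute constant $c>0$. This proves (ii). \qed

\end{document}
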